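# The Arithmetic Complexity of Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boosting theory usually charges an algorithm for its calls to the weak learner. On encrypted data, or with exact integers, the arithmetic that produces the weights is also a major cost. Nock & Williamson (2019) boosted with $+,-,\times,/,|.|$ and asked how far this arithmetic can be optimized. We prove matching upper and lower bounds. Suppose the weak learner has edge $\gamma$ and the weights are polynomials of degree $D$ in past predictions. Then the optimal worst-case training error is exactly
$$\frac{1}{2\cosh^2\left((D+1)\operatorname{artanh}\sqrt\gamma\right)}.$$
A polynomial-time algorithm, whose weights are the Fejér kernel, comes arbitrarily close to this value. No algorithm beats it, whatever its number of calls and its final classifier. Error $\varepsilon$ therefore takes degree $\Theta(\log(1/\varepsilon)/\sqrt\gamma)$, and this is compatible with the optimal order of calls. We also determine, up to constants, how often the weights must be refreshed at lower degree, and how many nonlinear operations of any kind boosting needs. With division, the optimal error at even degree $D$ after $T$ calls decays as $T^{-(D-1)}$.

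## 1. Introduction

A booster repeatedly reweights a sample and asks a weak learner for a hypothesis with edge $\gamma$. The number of calls needed to reach error $\varepsilon$ has been known for thirty years: it is $\Theta(\log(1/\varepsilon)/\gamma^2)$ (Freund, 1995). That analysis treats the weights as free to compute, which they often are not. Homomorphic encryption natively offers only additions and multiplications, up to a limited depth, after which ciphertexts need an expensive refresh (Brakerski et al., 2012). In exact integer arithmetic, the length of a weight grows with the degree of the formula that defines it.

Nock & Williamson (2019) grouped such constraints under `quantization`, `encoding` and `operations`. Their algorithm, RATBOOST, uses five operations, including a division and an absolute value for each example at each iteration. They reported knowing no earlier result on `operations` for boosting, and left the optimization of its arithmetic open.

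We show what each kind of arithmetic can achieve.

(i) **With $+,-,\times$.** The optimal error at degree $D$ is exactly
$$\varepsilon_D\;\doteq\;\frac1{1+C_{D+1}\left(\frac{1+\gamma}{1-\gamma}\right)}\;=\;\frac{1}{2\cosh^2\left((D+1)\operatorname{artanh}\sqrt\gamma\right)},\tag{1}$$
where $C_n$ is the Chebyshev polynomial of degree $n$.

(ii) **With refreshes.** If training has $r$ stages of degree $D$, with arbitrary computation between stages, the optimal error is $\frac12\exp(-\Theta(r\min\{\gamma D^2,D\sqrt\gamma\}))$. It is reached with the optimal order of calls.

(iii) **With $/$ as well.** The error floor disappears, but convergence is polynomial. For fixed $\gamma$ and even $D$, the optimal error after $T$ calls is $\Theta(T^{-(D-1)})$.

(iv) **With any operations.** Error $\varepsilon$ takes $\Theta(\log(1/\varepsilon)/\gamma^2)$ nonlinear operations per example, even if calls and linear operations are free.

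The lower bounds do not assume that the booster minimizes a loss, that its weights depend on a margin, or that it outputs a vote. In the upper bounds, the weights have fixed coefficients and need no normalization.

Table 1 evaluates (1) at $\gamma=0.01$. An error of 1% is possible at multiplicative depth 5 and impossible at depth 4. For the same error, the usual guarantee for multiplicative weights (Example 2) asks for degree about 92,000, which is depth 17.

| depth | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| degree $D$ | 1 | 2 | 4 | 8 | 16 | 32 | 64 |
| $\varepsilon_D$ | 0.480 | 0.457 | 0.393 | 0.242 | 0.062 | 0.0027 | $4.3\cdot10^{-6}$ |

Table 1: Optimal worst-case error with $+,-,\times$ when $\gamma=0.01$.

We review earlier work in §2 and set up the model in §3. The Fejér loss is introduced in §4. Result (i) is in §5, (ii) in §6, and (iii–iv) in §7. We conclude in §8. All proofs are in the Supplementary Material (SM) that follows the references.

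## 2. Related work

Graepel et al. (2012) proposed the degree of a learning algorithm as a measure of its suitability for encrypted data. A common way to lower it is to replace a standard loss by a polynomial approximation (Hardy et al., 2017; Zhou et al., 2026). These works analyze particular algorithms. Counting only nonlinear operations is standard in algebraic complexity (Strassen, 1972). Known lower bounds for boosting concern other resources, such as calls (Freund, 1995) or parallel rounds (Karbasi & Larsen, 2024). We know of none for the resources studied here.

Square-root savings from Chebyshev polynomials are classical (Rivlin, 1990). Kanade & Thaler (2014) use them to approximate majorities from one side, and Sachdeva & Vishnoi (2014) to approximate the exponential. These results already suggest that a degree of about $\gamma^{-1/2}$, up to logarithms, should suffice for boosting. They do not give the value (1) or a lower bound against boosters.

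Our proofs borrow several ideas. Algorithm 1 is a Frank–Wolfe method on a non-convex objective (Lacoste-Julien, 2016), and boosting with non-convex losses is well established (Mason et al., 1999; Nock & Mansour, 2024). Our polynomial lower bounds combine symmetrization (Minsky & Papert, 1969) with moment matching. The closest earlier construction is that of Dagan & Feldman (2020), who match the moments of two margin distributions to prove lower bounds for non-interactive learning. Independent noisy hypotheses, and weights that give up on badly misclassified examples, come from Freund (1995). Pairs of oppositely labelled examples that no hypothesis separates are central in Alon et al. (2021).

## 3. Definitions

▷ **Boosting**: a sample is a multiset $\mathcal S=\{(\boldsymbol x_i,y_i)\}_{i\le m}$ with $y_i\in\{-1,1\}$, and $\mathbb E$ denotes the average over it. We fix a rational $\gamma\in(0,1)$. Given weights $\boldsymbol w\in\mathbb R_+^m$, a *weak learner* $\mathrm{WL}(\mathcal S,\boldsymbol w)$ returns $h:\mathcal X\to[-1,1]$ such that

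**(WLA)** $\quad\mathbb E[w\,y\,h(\boldsymbol x)]\ge\gamma\,\mathbb E[w]$.

It may remember earlier calls. If $\boldsymbol w=\boldsymbol 0$, it returns $h\equiv0$ by convention.

A *booster* makes finitely many calls, receives $h_1,\dots,h_T$, and outputs a classifier that is an arbitrary function of $(h_1(\boldsymbol x),\dots,h_T(\boldsymbol x))$. All its choices, including this function and the coefficients below, may depend on the sample in any way. The *optimal error* of a class of boosters is the infimum, over the class, of the worst training error over all samples and weak learners.

▷ **Arithmetic**: we restrict how the weight of an example is obtained from its label and its past predictions.

**Definition 1** *A booster has* degree $D$ *if its weights at each call $t$ have the form*
$$w_i=P_t\big(y_i;h_1(\boldsymbol x_i),\dots,h_{t-1}(\boldsymbol x_i)\big),\tag2$$
*where $P_t(1;\cdot)$ and $P_t(-1;\cdot)$ are polynomials of total degree at most $D$. We also use three variants.*

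- *It has* degree $D$ and $r$ stages *if its calls split into at most $r$ consecutive groups, and $P_t$ is a polynomial of degree at most $D$ in the predictions obtained during the current group. The coefficients are arbitrary functions of the label and of the predictions from earlier groups.*
- *It has* rational degree $D$ *if each $P_t(\pm1;\cdot)$ is a ratio of two polynomials of degree at most $D$, whose denominator does not vanish on the examples with that label.*
- *It uses* $N$ nonlinear operations *if it creates at most $N$ registers during training, each an arbitrary real function of the label and of the predictions known at that time, and every $P_t(\pm1;\cdot)$ is an affine function of the predictions and of the existing registers.*

A change of stage models a refresh of the ciphertexts, or any pass of non-polynomial computation over the data. Multiplications by constants, which may depend on the label, are free. Circuits of multiplicative depth $d$ then compute exactly the polynomials of degree at most $2^d$. Charging for the products $yh_t(\boldsymbol x)$ would add one level to our algorithms.

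**Example 2** *Take $w=\prod_{j<t}(1-\gamma yh_j(\boldsymbol x))$, a fixed-step form of the update of Nock & Nielsen (2007). By (WLA), the product after $T$ calls has mean at most $(1-\gamma^2)^T$. By concavity of the logarithm, it is at least $(1-\gamma^2)^{T/2}$ wherever $y\sum_jh_j(\boldsymbol x)\le0$. The vote therefore has error at most $(1-\gamma^2)^{T/2}$. This booster has degree $T-1$ and uses $T-2$ nonlinear operations.*

## 4. The Fejér loss

Recall that $C_n(\cos\theta)=\cos n\theta$ and $C_n(\cosh\theta)=\cosh n\theta$.

**Definition 3** *For integers $n\ge2$, $p\ge1$ and real $s\le2$, let*
$$k_n(s)\doteq\frac{1-C_n(1-s)}{n^2s},\qquad F_{n,p}(s)\doteq\int_s^2k_n(s')^p\,ds'.\tag3$$
*We call $F_{n,p}$ the Fejér loss.*

The function $k_n$ is a polynomial of degree $n-1$. It is the Fejér kernel, written in the variable $s=1-\cos\theta$ and normalized so that $k_n(0)=1$. The loss is decreasing, and it is not convex when $n\ge3$. We also write
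$$\sigma\doteq\frac{n^2-1}6\ \ge\ \frac{n^2}8,\qquad \Lambda(s)\doteq1+C_n(1-s)=2-n^2s\,k_n(s).\tag4$$
Note that $\Lambda(s)\ge0$ for $s\le2$.

**Lemma 4** *Let $k=k_n$, $F=F_{n,p}$ and $L=p\sigma$.*

*(a) On $(0,2]$, we have $0\le k(s)\le\min\{1,2/(n^2s)\}$ and $k(s)^p\ge1-Ls$. For $s\le0$, we have $k(s)\ge1+\sigma|s|$.*

*(b) If $s\le 2$, $s+\Delta\le2$ and $L|\Delta|\le1/2$, then*
$$F(s+\Delta)\le F(s)-k(s)^p\Delta+L\Delta^2\max\{1,k(s)^p\}.$$

*(c) For $s\le2$, we have $\max\{1,k(s)\}\le1+\Lambda(s)/6$.*

(proof in SM, Section 1) The envelope $2/(n^2s)$ has the same $1/s$ decay as the weights of RATBOOST.

We do not bound the error through the value of the loss. We use instead that $\mathbb E[s\,k_n(s)]$ is almost nonnegative once the loss stops decreasing. By (4), this bounds $\mathbb E[\Lambda(s)]$, and the next lemma turns such a bound into a classifier.

**Lemma 5** *Let $b\ge0$ and $g:\mathcal X\to\mathbb R$ satisfy $yg(\boldsymbol x)-b\le2$ on $\mathcal S$. For a random threshold $\theta$, whose law depends only on $n$ and $b$, the expected error of $\operatorname{sign}(g-\theta)$ is at most*
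$$\frac{\mathbb E[\Lambda(yg(\boldsymbol x)-b)]}{2\Lambda(-b)}.$$

(proof in SM, Section 1)

## 5. Boosting with polynomial weights

Algorithm 1 has degree $n-1$. It keeps, for each example, a moving average of the amounts by which its margins exceed $\gamma$.

---
**Algorithm 1** FEJÉRBOOST

**Input** sample $\mathcal S$, integers $n\ge2$ and $T$, rational $\eta\in(0,1)$;

Step 1: let $s_i\leftarrow0$ for all $i$;

Step 2: **for** $t=1,2,\dots,T$

&emsp;Step 2.1: let $w_i\leftarrow k_n(s_i)$ for all $i$;

&emsp;Step 2.2: let $h_t\leftarrow\mathrm{WL}(\mathcal S,\boldsymbol w)$;

&emsp;Step 2.3: let $s_i\leftarrow(1-\eta)s_i+\frac{2\eta}{1-\gamma}\,(y_ih_t(\boldsymbol x_i)-\gamma)$ for all $i$;

**Return** the most accurate $\operatorname{sign}(g_t-\theta)$ over $t\le T$ and $\theta\in\mathbb R$, where $g_t\doteq\frac{2\eta}{1-\gamma}\sum_{j\le t}(1-\eta)^{t-j}h_j$.

---

**Theorem 6** *Let $D\ge1$ and let $\delta\in(0,1/10]$ be rational. Set*
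$$n=D+1,\quad B=\frac4{1-\gamma},\quad\eta=\frac\delta{n^4B^2},\quad t_0=\left\lceil\frac1\eta\ln\frac{n^2B}\delta\right\rceil,\quad T=\left\lceil\frac{t_0}\delta\right\rceil.$$
*Then* FEJÉRBOOST *has training error at most $(1+6\delta)\,\varepsilon_D$.*

(proof in SM, Section 2) For $\gamma\le1/2$, this takes $O(n^4\delta^{-2}\log(n/\delta))$ calls. The final selection can be avoided: a random pair $(t,\theta)$, drawn without looking at the data, gives the same bound in expectation.

**FEJÉRBOOST is optimal.** We state the lower bound for any number of stages, for use in §6.

**Theorem 7** *Let $D,r\ge1$ and $\varepsilon<\frac12(2\varepsilon_D)^r$. There are a sample and a weak learner with $\pm1$-valued hypotheses on which every booster with degree $D$ and $r$ stages has error above $\varepsilon$. When $r=1$, the weak learner can be exhaustive: it returns a hypothesis of largest edge from a fixed finite class.*

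(proof in SM, Section 3) The two theorems give our main result.

**Corollary 8** *For every $D\ge1$, the optimal error of boosters of degree $D$ is $\varepsilon_D$. A worst-case error below $\varepsilon<1/2$ is thus possible if and only if*
$$D+1>\frac{\operatorname{arcosh}(1/\sqrt{2\varepsilon})}{\operatorname{artanh}\sqrt\gamma}.\tag5$$
*For $\gamma,\varepsilon\le1/4$, the least multiplicative depth is $\frac12\log_2\frac1\gamma+\log_2\log\frac1\varepsilon\pm O(1)$.*

In terms of the final edge $\Gamma\doteq1-2\varepsilon_D$, formula (1) reads
$$\operatorname{artanh}\sqrt\Gamma=(D+1)\operatorname{artanh}\sqrt\gamma.$$
In particular $\Gamma\le(D+1)^2\gamma$. Affine weights can at best quadruple the edge, and no fixed degree gives a strong learner.

**Negative weights.** Gradient boosting with a polynomial loss, such as the square loss, may submit weights of either sign. This does not change the order of the degree needed.

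**Theorem 9** *Let $\gamma\le1/4$, $D\ge1$ and $\varepsilon<\frac14e^{-6D\sqrt\gamma}$. There are a sample and a finite list of $\pm1$-valued hypotheses, some average of which has margin at least $\gamma$ on every example, with the following property. If each call returns the first maximizer of $|\mathbb E[wyh(\boldsymbol x)]|$ in the list, then every booster of degree $D$ has error above $\varepsilon$, even if its weights may be negative.*

(proof in SM, Section 3)

## 6. Boosting in stages

When the available degree falls short of (5), the booster has to refresh its weights. Let
$$\kappa_D\doteq\min\{\gamma D^2,\;D\sqrt\gamma\}.$$

**Theorem 10** *There is an absolute constant $c\in(0,1]$ such that, for $\gamma\le1/4$ and $D,r\ge1$, the optimal error with degree $D$ and $r$ stages lies between*
$$\tfrac12e^{-16\,r\kappa_D}\quad\text{and}\quad\tfrac12e^{-c\,r\kappa_D}.\tag6$$
*The upper bound is achieved with $O(r\kappa_D/\gamma^2)$ calls and weights computed by $+,-,\times$ alone.*

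(proof in SM, Section 4) The lower bound allows arbitrary computation between stages. The algorithm only uses a new stage to reset the degree.

For $D\le\gamma^{-1/2}$, the optimal number of stages is $\Theta(\log(1/\varepsilon)/(\gamma D^2))$. Cutting Example 2 into stages of degree $D$ gives $\Theta(\log(1/\varepsilon)/(\gamma^2D))$, which is larger by a factor of order $D/\gamma$. This saving costs at most a constant factor in calls.

**Corollary 11** *Let $\gamma\le1/4$ and $\varepsilon\le1/8$. Up to absolute constants, error $\varepsilon$ is achievable with degree $D$, $r$ stages and $T$ calls if and only if*
$$T\gamma^2\gtrsim\log(1/\varepsilon)\quad\text{and}\quad r\kappa_D\gtrsim\log(1/\varepsilon).\tag7$$
*With one stage, $D=O(\log(1/\varepsilon)/\sqrt\gamma)$ and $T=O(\log(1/\varepsilon)/\gamma^2)$ suffice for an unweighted vote. Each weight then takes $O(\log D)$ multiplications. If $1/\gamma$ is an integer, the weights are, up to a common factor, integers of $O(D\log(D/\gamma))$ bits.*

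(proof in SM, Section 4)

## 7. Boosting with more operations

**Division.** One division per weight removes the error floor. The degree then determines the exponent of the convergence rate.

**Theorem 12** *Let $\gamma\le1/4$, $T\ge1$, and let $D\ge2$ be even. The optimal error of boosters with rational degree $D$ and at most $T$ calls lies between*
$$\left(\frac{c'}{T}\right)^{D-1}\quad\text{and}\quad\left(\frac{8D}{\gamma^2T}\right)^{D-1},\tag8$$
*where $c'>0$ is an absolute constant. The lower bound also holds for odd $D\ge3$.*

(proof in SM, Section 5) The algorithm uses the weights $(1+s^2)^{-D/2}$, where $s$ is a shifted margin. Rational degree $O(\log(1/\varepsilon))$ gives the optimal order of calls, so division removes the factor $\gamma^{-1/2}$ from the degree. No fixed rational degree gives exponential convergence.

**Arbitrary operations.** Both RATBOOST and Example 2 spend a constant number of nonlinear operations per example and iteration. One could hope to skip most of them by updating the weights linearly for long stretches. This saves at most a constant factor.

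**Theorem 13** *Let $\gamma\le1/4$ and $N\ge0$. The optimal error of boosters that use $N$ nonlinear operations and any number of calls lies between*
$$\tfrac1{32}(1-\gamma^2)^{3(N+1)}\quad\text{and}\quad(1-\gamma^2)^{(N+2)/2}.\tag9$$
*Hence error $\varepsilon\le1/100$ takes $N=\Theta(\log(1/\varepsilon)/\gamma^2)$.*

(proof in SM, Section 6) The one-stage algorithm of Corollary 11 is therefore optimal up to constants in both degree and calls. Its number of multiplications is optimal up to a factor $O(\log D)$.

## 8. Discussion and Conclusion

Boosting needs neither division nor absolute value, and (1) is the exact price of doing without them. The algorithm that attains it does not approximate a standard loss. Its weights are not even monotone in the margin.

Our results concern worst-case training error and leave out the weak learner's own computation. The hard samples with $\pm1$-valued hypotheses are exponentially large in $D$. This is unavoidable when coefficients may depend on the data, since any function on $m$ points of the Boolean cube is a polynomial of degree at most $\log_2m$ (Moran & Rashtchian, 2016). With real-valued hypotheses, each block of our construction can be replaced by its mean, and the lower bound in Corollary 8 needs only $O(D)$ distinct examples.

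We leave three questions open. The lower bounds of §6 and §7 use weak learners that need not maximize the edge, and exhaustive ones may be easier to boost. The bounds in (8) agree on the exponent, but not on the dependence of the base on $D$ and $\gamma$. Finally, we do not know the best rate when each weight is computed afresh with a bounded number of absolute values.

# Supplementary Material

## 1. Proofs of Lemmas 4 and 5

We use the following standard facts (Rivlin, 1990). On $[-1,1]$, $|C_j|\le1$ and $|C_j'|\le j^2=C_j'(1)$. All roots of $C_j$ lie in $(-1,1)$, and $C_j$ is convex on $[1,\infty)$.

**Proof of Lemma 4.** Fejér's identity states that
$$n^2k(s)=n+2\sum_{j=1}^{n-1}(n-j)\,C_j(1-s).$$
On $[0,2]$, it gives $k\le k(0)=1$ and
$$|k'|\le-k'(0)=\frac2{n^2}\sum_{j<n}(n-j)j^2=\sigma.$$
The bounds $0\le k(s)\le2/(n^2s)$ follow from (3). Since $|(k^p)'|\le L$ on $[0,2]$, we also have $k(s)^p\ge1-Ls$ there.

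The roots of $k$, with multiplicity, are $\rho_j=1-\cos(2\pi j/n)>0$ for $1\le j<n$. Hence $k(s)=\prod_j(1-s/\rho_j)$ and $\sum_j1/\rho_j=\sigma$. For $s\le0$, this product shows that $k$ is convex, $k(s)\ge1+\sigma|s|$ and $|k'|\le\sigma k$. This completes (a).

Let $\bar k\doteq\max\{1,k\}$. We have shown that on $(-\infty,2]$, $\ln\bar k$ is $\sigma$-Lipschitz and $|k'|\le\sigma\bar k$. So $|F''|\le L\bar k^p$. The Taylor remainder in (b) is thus at most $\frac12L\Delta^2e^{L|\Delta|}\bar k(s)^p\le L\Delta^2\bar k(s)^p$.

Claim (c) is immediate for $s\ge0$. For $s<0$, convexity and (4) give
$$k(s)\le1+|s||k'(s)|\le1+\sigma|s|k(s)\le1+\Lambda(s)/6.\qquad\square$$

**Proof of Lemma 5.** We have $C_n'(z)\le C_n'(1+b)$ for $-1\le z\le1+b$, and the reverse inequality for $z\ge1+b$. So on $(-\infty,2]$, $\Lambda$ lies above its tangent at $-b$. Let $\beta\doteq C_n'(1+b)/\Lambda(-b)>0$. Since $\Lambda$ is also nonnegative,
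$$\frac{\Lambda(yg-b)}{\Lambda(-b)}\ge\max\{0,\,1-\beta yg\}.$$
Draw $\theta$ uniformly from $[-1/\beta,1/\beta]$. The probability of a mistake on $(\boldsymbol x,y)$ is $\mathbb P[y\theta\ge yg]\le\frac12\max\{0,1-\beta yg\}$. Average over $\mathcal S$. $\square$

## 2. Proof of Theorem 6

Let $s_t$ be the state of an example after $t$ iterations, and let $\xi_t\doteq2(yh_t(\boldsymbol x)-\gamma)/(1-\gamma)$. Then
$$s_{t+1}-s_t=\eta(\xi_{t+1}-s_t).$$
Both $s_0=0$ and all $\xi_t$ lie in $[2-B,2]$. Hence so does $s_t$, and $|s_{t+1}-s_t|\le\eta B\le1/(2\sigma)$. Condition (WLA) reads $\mathbb E[k_n(s_t)\xi_{t+1}]\ge0$.

Put $\Phi_t\doteq n^2\,\mathbb E[F_{n,1}(s_t)]$ and $\Lambda_t\doteq\mathbb E[\Lambda(s_t)]$. Both are nonnegative. Lemma 4(b,c) and (4) give
$$\begin{aligned}\Phi_{t+1}-\Phi_t&\le\eta\,\mathbb E[n^2s_tk_n(s_t)]+n^2\sigma\eta^2B^2(1+\Lambda_t/6)\\&\le\eta(2-\Lambda_t)+\eta\delta(1+\Lambda_t).\end{aligned}$$
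By Lemma 4(a), $\Phi_0\le2+4\ln n\le2\eta t_0\le2\eta\delta T$. Summing over $0\le t<T$ yields
$$(1-\delta)\sum_{t<T}\Lambda_t\le(2+3\delta)T.$$
There are at least $(1-\delta)T$ indices with $t_0\le t<T$. The average of $\Lambda_t$ over them is therefore at most $(2+3\delta)/(1-\delta)^2$.

Unrolling Step 2.3 gives $s_t=yg_t(\boldsymbol x)-b_t$, where
$$b_t\doteq b\,(1-(1-\eta)^t),\qquad b\doteq\frac{2\gamma}{1-\gamma}\le B.$$
Note that $\Lambda(-b)=1/\varepsilon_D$. The roots of $C_n$ are real and below 1, so $C_n'/C_n$ decreases on $[1,\infty)$ and is at most $n^2$ there. For $t\ge t_0$, it follows that
$$\Lambda(-b_t)\ge\Lambda(-b)\,e^{-n^2(b-b_t)}\ge e^{-\delta}/\varepsilon_D.$$
Draw $t$ uniformly from $\{t_0,\dots,T-1\}$, and then $\theta$ as in Lemma 5. The expected error is at most
$$\frac{(1+3\delta/2)\,e^\delta}{(1-\delta)^2}\,\varepsilon_D\le(1+6\delta)\,\varepsilon_D,$$
since $\delta\le1/10$. The best pair $(t,\theta)$ does at least as well. $\square$

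## 3. Proofs of Theorems 7 and 9

**Lemma 14** *Let $0<a<b\le1$, $n\ge1$ and $\alpha<2/\big(1+C_n(\frac{b+a}{b-a})\big)$. There are distributions $\mu$ on $[a,b]$ and $\nu$ on $\{0\}\cup[a,b]$ that have the same moments up to order $n$ and satisfy $\nu(\{0\})>\alpha$. Both have finitely many atoms, with rational locations and masses.*

**Proof.** Take nodes $z_0<\dots<z_n$ in $[a,b]$. Let $\ell_j\doteq\prod_{i\ne j}z_i/(z_i-z_j)$, which has sign $(-1)^j$. For every polynomial $\pi$ of degree at most $n$, Lagrange interpolation at 0 gives
$$\pi(0)+\sum_{j\text{ odd}}|\ell_j|\,\pi(z_j)=\sum_{j\text{ even}}\ell_j\,\pi(z_j).$$
Divide by $Z\doteq\sum_{j\text{ even}}\ell_j$. Taking $\pi=1$ shows that the two sides define probability distributions $\nu$ and $\mu$, with $\nu(\{0\})=1/Z$.

Now take $z_j=\frac{a+b}2-\frac{b-a}2\cos\theta_j$, where $\theta_0,\dots,\theta_n$ divide a half-turn into $n$ equal parts. The polynomial $\frac12\big(1+C_n(\frac{a+b-2z}{b-a})\big)$ equals 1 at even nodes and 0 at odd nodes. Hence $Z=\frac12\big(1+C_n(\frac{b+a}{b-a})\big)$. Since $Z$ is continuous in the nodes, nearby rational nodes prove the lemma. $\square$

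▷ **Slices.** Write $\bar U$ for the mean of the entries of $U\in\{-1,1\}^K$. The *slice* at $z$ is the set where $\bar U=z$. Given finitely many rationals in $[-1,1]$, we choose $K$ so that all their slices are nonempty. We use symmetrization (Minsky & Papert, 1969): if $w$ is a polynomial of degree at most $D$ in $U$, there is a univariate polynomial $W$ of degree at most $D$ whose value at $z$ is the average of $w$ on the slice at $z$, for every nonempty slice.

▷ **Block samples.** Let $U^1,\dots,U^r,V$ be random sign vectors with rational joint probabilities, such that $\bar V\ge\gamma$ always. Let $y$ be an independent uniform sign, and set
$$\boldsymbol x\doteq y\cdot(U^1,\dots,U^r,V).$$
This distribution is that of a finite multiset, which is our sample. The hypotheses are the coordinates of $\boldsymbol x$, so their margins are the entries of the blocks. Since $\bar V\ge\gamma$, some coordinate satisfies (WLA) for any nonnegative weights. The *first-fit* weak learner returns the first such coordinate.

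**Proof of Theorem 7.** Take $\gamma'\in(\gamma,1)$ and a small rational $\zeta>0$. Apply Lemma 14 on $[\gamma',1]$ with $n=D+1$. Draw a block $U$ by first drawing $z$ from $(1-\zeta)\nu+\zeta\mu$, and then drawing $U$ uniformly from the slice at $z$. By choosing $\gamma'$, $\zeta$ and $\alpha$ suitably, we make $\mathbb P[\bar U=0]$ exceed any given number below $2\varepsilon_D$. In particular we can ensure $\frac12\mathbb P[\bar U=0]^r>\varepsilon$.

Let $w$ be a polynomial of degree at most $D$ that is nonnegative on the support of $U$. Its symmetrization $W$ is nonnegative on the support of $\mu$, because $\zeta>0$. The polynomial $W(z)(z-\gamma')$ has degree at most $n$, so moment matching gives
$$\mathbb E[w(U)(\bar U-\gamma')]=\mathbb E_{z\sim\mu}[W(z)(z-\gamma')]\ge0.\tag{10}$$

Form the block sample from $r$ independent copies of $U$ and an independent $V$, uniform on the slice at $\gamma$. We claim that, up to the end of stage $j$, first-fit returns only coordinates of blocks $1,\dots,j$.

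We use induction over the calls. Consider a call in stage $j$, and condition on $y$ and on the blocks before $j$. Predictions from earlier stages are then constants. So the weight is a polynomial of degree at most $D$ in $U^j$, nonnegative on its support. Applying (10) and averaging over the conditioning gives $\mathbb E[w\bar U^j]\ge\gamma'\mathbb E[w]$. Some coordinate of block $j$ thus satisfies (WLA), which proves the claim.

The output is therefore a function of $yU^1,\dots,yU^r$. Condition on $\bar U^1=\dots=\bar U^r=0$. The slice at 0 is invariant under negation, so these vectors are now independent of $y$, which is still uniform. The output errs with conditional probability $1/2$, and its error exceeds $\varepsilon$.

Finally let $r=1$. As long as no coordinate of $V$ has been returned, the weights are independent of $V$. Each coordinate of $V$ then has edge exactly $\gamma\mathbb E[w]$, while some coordinate of $U^1$ has edge at least $\gamma'\mathbb E[w]$. An exhaustive weak learner thus never returns a coordinate of $V$ either. $\square$

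**Proof of Theorem 9.** Apply Lemma 14 on $[2\gamma,1-\gamma]$ with $n=D$. Draw a uniform sign $\chi$. Draw $z\sim\nu$ if $\chi=1$, and $z\sim\mu$ otherwise. Given $(\chi,z)$, draw $U$ and $V$ independently and uniformly from the slices at $z$ and at $z+\chi\gamma$ respectively. In both cases $z+\chi\gamma\in[\gamma,1]$, so this defines a block sample.

Let $w$ be any polynomial of degree at most $D$ in $U$, with coefficients depending on $y$. Symmetrization and moment matching give $\mathbb E[w\chi]=0$. For each entry $V_l$ of $V$, it follows that
$$\mathbb E[wV_l]=\mathbb E[w(\bar U+\chi\gamma)]=\mathbb E[w\bar U].$$
This is the average of the edges of the coordinates of $U$. By induction over the calls, the first maximizer always lies in $U$.

As before, the error is at least $\frac12\mathbb P[\bar U=0]>\alpha/4$. We have $\frac{1+\gamma}{1-3\gamma}\le1+16\gamma\le\cosh(6\sqrt\gamma)$, so Lemma 14 allows every $\alpha<e^{-6D\sqrt\gamma}$. Take $\alpha=4\varepsilon$. $\square$

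## 4. Proofs of Theorem 10 and Corollary 11

**Lemma 15** *Let $\gamma\le1/4$ and $D\ge1$. There is a polynomial $\psi$, positive on $[-1,1]$ and with $\psi(z)\psi(-z)\ge1$ there, for which the following holds. Given positive weights $\boldsymbol v$ from earlier stages, one stage of degree $D$ with $O(\kappa_D/\gamma^2)$ calls produces $f:\mathcal X\to[-1,1]$ such that*
$$\mathbb E_v[\psi(yf(\boldsymbol x))]\le e^{-c\kappa_D}.$$
*Here $\mathbb E_v$ is the $\boldsymbol v$-weighted average and $c>0$ is an absolute constant.*

**Proof.** The stage has parameters $n\ge2$, $p\ge1$ and $s_0\in[0,\gamma/2]$. Write $F=F_{n,p}$, $q=k_n^p$, $L=p\sigma$ and $\tau\doteq\lceil64L/\gamma\rceil$. Start every example at $s=s_0$. Repeat $\tau$ times: call the weak learner with weights $v\,q(s)$, receive $h$, and update
$$s\leftarrow s+\frac{yh(\boldsymbol x)-\gamma/2}\tau.$$
The degree is $p(n-1)$, and $s$ stays below 2. Let $f$ be the average of the $\tau$ hypotheses.

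Each step has size at most $2/\tau\le1/(2L)$. By Lemma 4(b) and (WLA), it increases $\mathbb E_v[F(s)]$ by at most
$$-\frac\gamma{2\tau}\,\mathbb E_v[q(s)]+\frac\gamma{16\tau}\big(1+\mathbb E_v[q(s)]\big)\le\frac\gamma{16\tau}.$$
Summing over the steps gives
$$\mathbb E_v\big[F(s_0-\gamma/2+yf)\big]\le F(s_0)+\gamma/16.\tag{11}$$
Lemma 4(a) gives $F(0)\le4/n^2$ when $p\ge2$. This also holds for $(n,p)=(2,1)$, because $k_2(s)=1-s/2$.

*Low degree.* Suppose that $n^2\gamma\le1$, and that either $p=2$ or $(n,p)=(2,1)$. Take $s_0=\gamma/2$. We have $L\le1/(3\gamma)$, so $q\ge5/6$ on $[0,\gamma/2]$. Then (11) gives
$$\mathbb E_v[F(yf)]\le F(0)-\frac{5\gamma}{12}+\frac\gamma{16}\le F(0)-\frac\gamma3.$$
Let $M\doteq20/n^2$ and $\psi(z)\doteq1+(F(z)-F(0))/M$. Then $\psi\ge4/5$ on $[-1,1]$, and
$$\mathbb E_v[\psi(yf)]\le1-\gamma n^2/60.$$
To check the product condition, fix $z\in[0,1]$ and let $\rho\doteq F(0)-F(z)$. Lemma 4(a) gives $0\le\rho\le\min\{z,4/n^2\}$ and
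$$F(-z)-F(0)\ge z+\sigma z^2/2\ge\rho+\sigma\rho^2/2.$$
Since $2/\sigma\le16/n^2$, we obtain
$$\psi(z)\psi(-z)\ge\Big(1-\frac\rho M\Big)\Big(1+\frac{\rho+\sigma\rho^2/2}M\Big)=1+\frac{\sigma\rho^2}{2M^2}\Big(M-\frac2\sigma-\rho\Big)\ge1.$$

*High degree.* Take $n=n_0\doteq\lfloor\gamma^{-1/2}\rfloor\ge2$, so that $1/4\le n^2\gamma\le1$. Take $p\ge2$ and $s_0=0$. The right side of (11) is at most $17\gamma$. Integrating Lemma 4(a) over $[-\gamma/2,-\gamma/4]$ gives
$$F(-\gamma/2)\ge\frac\gamma4\Big(1+\frac{\sigma\gamma}4\Big)^p\ge\frac\gamma4\Big(\frac{129}{128}\Big)^p.$$
Therefore
$$\frac{\mathbb E_v[F(yf-\gamma/2)]}{F(-\gamma/2)}\le\beta\doteq68\Big(\frac{128}{129}\Big)^p.\tag{12}$$
Let
$$\psi(z)\doteq\sqrt\beta+\frac{F(z-\gamma/2)}{\sqrt\beta\,F(-\gamma/2)}.$$
For $z\in[0,1]$, we have $\psi(z)\ge\sqrt\beta$ and $\psi(-z)\ge1/\sqrt\beta$. Also $\mathbb E_v[\psi(yf)]\le2\sqrt\beta$, which is $e^{-\Omega(p)}$ once $p$ is at least an absolute constant $p_0\ge2$. We take $p_0$ to be an integer.

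*Choice of parameters.* If $D\ge p_0n_0$, use the high-degree case with $p=\lfloor D/n_0\rfloor=\Theta(\kappa_D)$. Otherwise $\kappa_D=\Theta(\gamma D^2)$, and we use the low-degree case. Take $(n,p)=(2,1)$ if $D=1$, and $n=\min\{n_0,1+\lfloor D/2\rfloor\}$, $p=2$ if $D\ge2$. Then $n=\Theta(D)$. In every case the degree is at most $D$, and $\tau=O(pn^2/\gamma)=O(\kappa_D/\gamma^2)$. $\square$

**Proof of Theorem 10.** Start from $v=1$. Run the stage of Lemma 15 $r$ times, replacing $v$ by $v\,\psi(yf_j(\boldsymbol x))$ after stage $j$. Let $\Psi_y(\boldsymbol x)\doteq\prod_j\psi(yf_j(\boldsymbol x))$. Then $\mathbb E[\Psi_y]\le e^{-cr\kappa_D}$. Moreover $\Psi_1\Psi_{-1}\ge1$, so $\Psi_1+\Psi_{-1}\ge2$.

Predict $1$ when $\Psi_{-1}/(\Psi_1+\Psi_{-1})$ exceeds a threshold drawn uniformly from $[0,1]$. The probability of a mistake on $(\boldsymbol x,y)$ is $\Psi_y/(\Psi_1+\Psi_{-1})\le\Psi_y/2$. The best threshold gives the upper bound in (6).

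For the lower bound, let $z\doteq(D+1)\operatorname{artanh}\sqrt\gamma\le4D\sqrt\gamma$. Then
$$-\ln(2\varepsilon_D)=2\ln\cosh z\le\min\{z^2,2z\}\le16\kappa_D,$$
and Theorem 7 applies. $\square$

**Proof of Corollary 11.** We first recall a standard bound. Suppose $U$ has $\ell$ independent sign entries of mean $\gamma$, and let $p_\pm$ be the laws of $\pm U$. By Cauchy–Schwarz, any predictor of a uniform $y$ from $yU$ errs with probability at least
$$\tfrac12\sum\min\{p_+,p_-\}\ge\tfrac14\Big(\sum\sqrt{p_+p_-}\Big)^2=\tfrac14(1-\gamma^2)^\ell.\tag{13}$$
Use such a $U$, with $\ell=T$, in a block sample. By induction, the weights at call $t$ depend only on $y$ and the first $t-1$ entries. Entry $t$ then satisfies (WLA), so first-fit returns one of the first $t$ coordinates. Hence (13) bounds the error, and the first condition in (7) is necessary. The second is necessary by Theorem 10.

Conversely, let $\lambda\doteq\ln(1/\varepsilon)$ and suppose $r\kappa_D\ge\lambda/c$. Decrease $r$, and then $D$, for as long as this inequality holds. A unit decrement changes $r\kappa_D$ by a factor of at most 4, and $\kappa_1=\gamma<\lambda/c$. We thus stop with $r\kappa_D\le4\lambda/c$, and Theorem 10 gives error $\varepsilon$ with $O(\lambda/\gamma^2)$ calls.

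For the one-stage claim, use the high-degree case with $v=1$ and $p=\lceil129\ln(68/\varepsilon)\rceil$. By (12), $yf\le0$ on at most a fraction $\varepsilon$ of the sample.

The polynomials $K_j(s)\doteq(1-C_j(1-s))/s$ satisfy $K_0=0$, $K_1=1$ and
$$K_{j+1}=2(1-s)K_j-K_{j-1}+2.$$
So $K_n=n^2k_n$ has integer coefficients. Repeated squaring of the matrix of this recurrence, and then of $K_n$, computes $K_n^p$ with $O(\log n+\log p)$ multiplications. If $1/\gamma$ is an integer, $s$ is always a multiple of $\gamma/(2\tau)$ in $[-2,2]$. With $D=p(n-1)$, the number $(2\tau/\gamma)^DK_n(s)^p$ is then an integer of $O(D\log(D/\gamma))$ bits. $\square$

## 5. Proof of Theorem 12

**Upper bound.** Let $q(s)\doteq(1+s^2)^{-D/2}$, $G(s)\doteq\int_s^\infty q$ and $\eta\doteq\gamma/(4D)$. Start every example at $s_0\doteq\eta\gamma T/2$. At each call, use the weights $q(s)$, which have rational degree $D$, and update
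$$s\leftarrow s+\eta(yh_t(\boldsymbol x)-\gamma/2).$$
We have $|(\ln q)'|\le D/2$, and each step satisfies $|\Delta|\le2\eta$. Taylor's formula gives
$$G(s+\Delta)\le G(s)-q(s)\Delta+\frac D2\Delta^2q(s)\le G(s)-q(s)\Big(\Delta-\frac{\eta\gamma}2\Big).$$
By (WLA), $\mathbb E[G(s)]$ never increases.

At the end, $s=\eta\,y\sum_th_t(\boldsymbol x)$, so the vote has error at most $G(s_0)/G(0)$. For $s>0$ we have $(1+s)^{-D}\le q(s)\le s^{-D}$. Hence $G(s_0)/G(0)\le s_0^{1-D}=(8D/(\gamma^2T))^{D-1}$.

**Lower bound.** Let $\|\cdot\|$ be the supremum norm on $[-1,1]$. Consider $D+1$ nodes in $[-1,1]$ with gaps at least $d$. The $j$-th Lagrange basis polynomial has norm at most $2^D/(d^Dj!(D-j)!)$. So every polynomial $P$ of degree at most $D$ satisfies
$$\|P\|\le\frac{(4/d)^D}{D!}\max_{\text{nodes}}|P|\le\Big(\frac{4e}{dD}\Big)^D\max_{\text{nodes}}|P|.\tag{14}$$

Let $M\doteq4DT$ and $R\doteq(2000T)^D$. All examples have distinct observations. We fix a base hypothesis $h_0$ and include, for each label $y$:

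- *easy* examples: $64DR$ of them at each of the margins $yh_0=\frac34+\frac j{4D}$, for $0\le j\le D$;
- *hard* examples: one with $h_0=i/M$, for each $1\le i\le M$.

The hard examples form $M$ pairs with equal $h_0$ and opposite labels. The sample has size $128D(D+1)R+8DT\le200D^2R$.

The weak learner maintains a set of *exposed* hard examples, initially empty. At each call it first exposes, for each label, the $D$ heaviest unexposed hard examples. If the exposed examples carry at least a fraction $\gamma$ of the weight, it returns the hypothesis equal to the label on them and to 0 elsewhere, which satisfies (WLA). Otherwise it returns $h_0$ if $h_0$ satisfies (WLA), and the true labels if not. We show that this last case never occurs.

On examples that are unexposed when a call starts, every past hypothesis equals $h_0$ or 0. For a fixed label, their weights are therefore $P(u)/Q(u)$, where $u=yh_0$ and $P,Q$ are univariate of degree at most $D$, with $Q\ne0$. Let $\omega_0$ be the largest easy weight for this label. By (14) with $d=1/(4D)$,
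$$\|P\|\le(16e)^D\omega_0\|Q\|.$$
For $j\ge1$, let $\omega_j$ be the weight of rank $jD+1$ among the unexposed hard examples with this label. Sort the $jD+1$ heaviest by margin and keep every $j$-th one. This gives $D+1$ nodes with gaps at least $j/M$, at which $|P|\ge\omega_j|Q|$. By (14),
$$\omega_j\|Q\|\le(16eT/j)^D\|P\|.$$
Combining the two inequalities gives $\omega_j\le\omega_0R/j^D$.

After the $D$ heaviest are exposed, the remaining hard examples with this label thus weigh at most $D\sum_{j\ge1}\omega_j\le2DR\omega_0$. This is at most $1/32$ of the easy weight for the label. If the exposed examples carry a fraction $\phi<\gamma\le1/4$ of the total weight, the normalized edge of $h_0$ is at least
$$(1-\phi)\,\frac{32\cdot\frac34-1}{33}-\phi\ge\frac34\cdot\frac{23}{33}-\frac14>\frac14.$$
So $h_0$ satisfies (WLA), as claimed.

After $T$ calls, at least $M-2DT=2DT$ pairs are entirely unexposed. The two members of such a pair have the same predictions, so one of them is misclassified. The error is at least
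$$\frac{2DT}{200D^2R}=\frac1{100D\cdot2000^D\,T^{D-1}}\ge\Big(\frac{c'}T\Big)^{D-1}$$
for an absolute constant $c'>0$, since $D\ge2$. $\square$

## 6. Proof of Theorem 13

The upper bound is Example 2 with $T=N+2$.

For the lower bound, we use a block sample with $N+1$ blocks of three entries each, and the first-fit weak learner. An example is *noisy* with probability $1/8$ and *regular* otherwise. Given its type, the blocks are independent. A noisy example has independent entries of mean $\gamma$. A regular example has exactly one entry $-1$ in each block, at a uniform position. The block $V$ is independent and uniform on the slice at $\gamma$.

We claim that while only $j$ registers exist, the weak learner returns only coordinates of blocks $1,\dots,j+1$. We use induction over the calls. By the induction hypothesis, the existing registers depend only on $y$ and on blocks $1,\dots,j$. Condition on $y$ and write $U$ for block $j+1$. The weight has the form
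$$w=v+a_1U_1+a_2U_2+a_3U_3,$$
where $v$ is a function of the earlier blocks and the $a_l$ are constants.

Let $A\doteq\sum_l|a_l|$. Every sign pattern occurs among the noisy examples, so $w\ge0$ forces $v\ge A$ everywhere. Now condition also on the earlier blocks and on the type. For a noisy example,
$$\mathbb E[w(\bar U-\gamma)]=\frac{1-\gamma^2}3\sum_la_l\ge-\frac A3.$$
For a regular example, $\bar U=1/3$, so
$$\mathbb E[w(\bar U-\gamma)]=\Big(\frac13-\gamma\Big)\Big(v+\frac13\sum_la_l\Big)\ge\frac1{12}\cdot\frac{2A}3=\frac A{18}.$$
Averaging gives $\mathbb E[w(\bar U-\gamma)]\ge\frac78\cdot\frac A{18}-\frac18\cdot\frac A3\ge0$ for each label. Some coordinate of block $j+1$ therefore satisfies (WLA), which proves the claim.

The output is thus a function of the $3(N+1)$ coordinates outside $V$. By (13), its error on the noisy examples is at least $\frac14(1-\gamma^2)^{3(N+1)}$. These examples make up one eighth of the sample, which gives (9). $\square$
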